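# Monotone Metrics Are Moment Metrics: An Impossibility Theorem for Assumption-free Generative Distribution Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Metrics for generative models are validated by checking that the score worsens as noise is added to the data and improves as a diffusion sampler removes it. Recent proposals such as CMMD and APEX aim to pass this test while abandoning the moment-based formulation of FID. We prove that the two goals are incompatible if the test must be passed on every dataset. Any metric that is convex under mixtures, grows at most polynomially and is monotone along a diffusion schedule depends only on *finitely many moments of the raw input*. If it is bounded, it is zero. The result covers sliced Wasserstein, kernel and Fréchet distances on arbitrary backbones. Among integral probability metrics, we classify the monotone ones and give sharp bounds on the failure of all the others. Finally, we show that under additive pixel noise the APEX degradation curve can approximate any continuous shape.

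## 1 Introduction

Progress in image generation is measured by comparing real and synthetic distributions in a feature space. No ground truth exists for such a comparison, so the metrics themselves are judged on controlled experiments. The most common one corrupts a dataset with increasing severity and checks that the score increases too. This experiment supported the introduction of FID (Heusel et al., 2017), and later the case for replacing it (Jayasumana et al., 2024).

Gallegati et al. (2026) turn the experiment into two requirements. A metric should be monotone in the severity of a degradation, and it should keep improving along the steps of a diffusion sampler. They also ask it to be *assumption-free*, comparing whole distributions instead of fitted Gaussians. Their metric APEX, a Sliced Wasserstein Distance (SWD) on CLIP or DINOv2 embeddings, violates monotonicity less than its competitors in their benchmarks. This raises the question of whether some choice of backbone and distance meets these requirements on every dataset.

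We answer in the negative for a class of metrics that contains the usual constructions. Our contributions are the following:

- We prove that every convex metric that is monotone along a diffusion schedule is a function of finitely many input moments (Theorem 1). It suffices that partial noise never scores worse than pure noise.
- For integral probability metrics, we determine the size of the unavoidable violation at every noise level (Theorem 2) and classify the metrics that avoid it (Theorem 3).
- We deduce that no backbone makes APEX or CMMD both nonzero and monotone, and that FID on a Lipschitz backbone is monotone for variance-preserving noise exactly when the backbone is affine (Corollary 1).
- For additive noise, we show that finite datasets of valid images produce APEX curves of any prescribed shape (Theorem 4).

Section 2 reviews earlier work. Section 3 states the general results, Section 4 applies them to existing metrics, and Section 5 discusses their scope. Proofs are in the appendices.

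## 2 Related Work

The evidence on monotonicity has been empirical. Heusel et al. (2017) tested FID under several disturbances, including linear interpolation with Gaussian noise. Jayasumana et al. (2024) found distortions and generation trajectories that FID orders incorrectly, and proposed CMMD, a Maximum Mean Discrepancy (MMD) on CLIP features. Veeramacheneni et al. (2025) kept the Fréchet formula and replaced the network with wavelets (FWD). Berthet et al. (2026) measure how often metrics misorder perturbation levels, and Haouchat et al. (2026) report further failures of FID and CMMD. The negative results of Theis et al. (2016) and Bińkowski et al. (2018) concern other properties, namely disagreement between criteria and bias of estimators.

Classical monotonicity theorems, such as data processing or Wasserstein contraction (von Renesse and Sturm, 2005), apply noise to *both* arguments. In evaluation the reference stays clean, so these theorems do not apply. We know of no earlier impossibility or classification result in this setting.

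Our proofs borrow three ideas. Changing a moment with a small, remote mass goes back to Bahadur and Savage (1956). Matching Gaussian moments along one direction is a device of Diakonikolas et al. (2017). The Ornstein–Uhlenbeck generator is known to have a half-plane of eigenvalues on $L^1$ and on polynomially weighted spaces (Davies and Simon, 1986; Gallay and Wayne, 2002), and Theorem 2 uses a discrete version of this fact. The link between bounds on $I-T$, for a noise operator $T$, and bounds on its spectral projections also appears in Pisier (1982).

## 3 The monotone metrics

Inputs are pixels or latents in $\mathbb R^N$, and a decoder counts as part of the backbone. Let $\gamma=\mathcal N(0,I)$. Fix an integer $m\ge0$, put $w(x)=(1+|x|)^m$, and write $\|\zeta\|_w=\int w\,d|\zeta|$ for a signed measure $\zeta$. Let $\mathcal P$ be the set of distributions $\mu$ that have a density and satisfy $\|\mu\|_w<\infty$.

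**Definition 1 (Convex metric).** A function $D:\mathcal P\times\mathcal P\to[0,\infty)$ is a *convex metric of order $m$* if

- (C1) $D^{1/p}$ is a pseudometric for some $p\ge1$;
- (C2) $D$ is jointly convex under mixtures;
- (C3) $D(\mu,\nu)\le C(\|\mu\|_w+\|\nu\|_w)$ for some constant $C$.

It is a *moment metric* if $D(\mu,\nu)=0$ whenever $\mu$ and $\nu$ have the same moments of degree at most $m$.

By the triangle inequality, a moment metric is a function of these moments alone. Bounded metrics have order $0$, and a moment metric of order $0$ vanishes identically.

**Definition 2 (Monotonicity).** A *schedule* is a family of numbers $0<a_s<1$ and $b_s>0$, indexed by a severity $s>0$, with $a_s\to0$ and $b_s\to1$ as $s\to\infty$. Let $\tau_s\mu$ be the law of $a_sX+b_sZ$, where $X\sim\mu$ and $Z\sim\gamma$ are independent. The *degradation signal* is
$$\Delta_\mu(s)=D(\mu,\tau_s\mu).$$
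The metric is *monotone* if $\Delta_\mu$ is nondecreasing for every $\mu\in\mathcal P$.

The *variance-preserving* (VP) schedule of Ho et al. (2020) has $a_s=e^{-s}$ and $a_s^2+b_s^2=1$. Linear interpolation with noise has $a_s+b_s=1$. An exact diffusion sampler visits the laws $\tau_s\mu$ in reverse order, so monotonicity also says that its score never deteriorates during generation.

### 3.1 Analysis on the existence of monotone metrics

The signal $\Delta_\mu(s)$ converges to $D(\mu,\gamma)$, the score of pure noise (Appendix A). Hence every monotone metric satisfies the hypothesis of the following result.

**Theorem 1.** *Fix a schedule and a convex metric $D$ of order $m$. Suppose that every $\mu\in\mathcal P$ satisfies*
$$\Delta_\mu(s)\le D(\mu,\gamma)\quad\text{for all sufficiently large }s. \tag{1}$$
*Then $D$ is a moment metric. In particular, a bounded monotone convex metric is identically zero.*

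The proof is in Appendix A. No smoothness, invariance or linearity is required of $D$, and the threshold in (1) may depend on $\mu$. A remote mass too small for $D$ to notice can reverse the direction from which $\tau_s\mu$ approaches $\gamma$. Condition (1) then forces $D$ to ignore that direction.

### 3.2 Analysis on the size of the violation

An **integral probability metric** (IPM) of order $m$ has the form
$$D(\mu,\nu)=\sup_{h\in\mathcal H}\Big|\int h\,d(\mu-\nu)\Big|,$$
where $\mathcal H$ is a class of measurable functions with $|h|\le Cw$. It is a convex metric with $p=1$. Examples include MMD, total variation, and the ordinary and sliced $1$-Wasserstein distances, on any backbone of polynomial growth.

**Theorem 2.** *Let $D$ be an IPM of order $m$ that is not a moment metric, and fix any severity $s$.*

*(a) For every schedule and every $\kappa<1+a_s^m$, some $\mu\in\mathcal P$ has $\Delta_\mu(s)>\kappa\,D(\mu,\gamma)$.*

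*(b) For the VP schedule and every $\kappa>1-a_s^m$, some $\mu\in\mathcal P$ has $\Delta_\mu(2s)<\kappa\,\Delta_\mu(s)$.*

*For the VP schedule, both constants are optimal for every $m$, $s$ and $N$.*

Thus, for a nonzero bounded IPM, arbitrarily mild noise can score almost twice as badly as pure noise. Doubling the severity can also remove almost the entire signal.

To describe the remaining IPMs, let $M_n(\mu)$ be the vector of $\mu$-integrals of the multivariate Hermite polynomials of total degree $n$, and let $M=(M_1,\dots,M_m)$.

**Theorem 3.** *An IPM of order $m$ is monotone for the VP schedule if and only if $D(\mu,\nu)=\|M(\mu)-M(\nu)\|$ for a seminorm satisfying*
$$\|(0,\dots,0,y_{j+1},\dots,y_m)\|\le\|(y_1,\dots,y_m)\|\quad\text{for all }y\text{ and }j. \tag{2}$$
*For an MMD, (2) means that the $m$ blocks are mutually orthogonal.*

Both theorems are proved in Appendix B.

## 4 Applications

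### 4.1 Evaluation Metrics

Let $\phi:\mathbb R^N\to\mathbb R^d$ be a measurable backbone of polynomial growth. For fixed directions $\theta_1,\dots,\theta_L$, put $\psi_l=\theta_l\cdot\phi$. The APEX score is given by
$$\widehat{SW}_2(\mu,\nu)^2=\frac1L\sum_{l=1}^L W_2(\psi_{l\sharp}\mu,\psi_{l\sharp}\nu)^2.$$

**Corollary 1.** *Fix any schedule.*

*(a) If APEX is monotone, every $\psi_l$ is almost everywhere constant.*

*(b) If a Gaussian-kernel MMD with fixed bandwidths is monotone, $\phi$ is almost everywhere constant.*

*(c) If FID or the polynomial-kernel MMD (KID) is monotone, $\phi$ is almost everywhere a polynomial. For Lipschitz $\phi$ and the VP schedule, FID is monotone if and only if $\phi$ is affine.*

*(d) Suppose $\phi$ is bounded and $\phi_\infty(x)=\lim_{R\to\infty}\phi(Rx)$ exists almost everywhere. If one of these metrics is monotone under additive noise $X+\sigma Z$, its necessary condition above holds for $\phi_\infty$.*

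The proof is in Appendix C, and Table 1 summarises the outcome.

**Table 1: Monotonicity on every dataset**, for the VP schedule and Lipschitz backbones.

| Metric | Distance | Monotone |
|---|---|---|
| FID | Fréchet | exactly for affine backbones |
| KID | MMD, polynomial kernel | only if the backbone is affine |
| CMMD | MMD, Gaussian kernel | only if identically zero |
| FWD | Fréchet, linear wavelet features | yes |
| APEX | SWD, any $L$ | only if identically zero |

### 4.2 Degradation Sensitivity

The datasets behind Theorems 1 and 2 have unbounded support. For APEX under additive pixel noise, violations also occur on finite datasets arbitrarily close to a given image.

**Theorem 4.** *Let $\phi$ be Lipschitz, and $C^2$ near an image $x_0$. Assume that*

- *$\nabla\psi_1(x_0)$ is nonzero and is not an eigenvector of $\nabla^2\psi_1(x_0)$;*
- *no $\nabla\psi_l(x_0)$ with $l\ge2$ is a multiple of $\nabla\psi_1(x_0)$.*

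*Let $c:[0,1]\to[0,\infty)$ be continuous with $c(0)=0$, let $\eta>0$, and let $U$ be a neighbourhood of $x_0$. Then there are an empirical distribution $\mu$ supported in $U$ and constants $A,\sigma_0>0$ such that*
$$\Big|A\cdot\widehat{SW}_2\big(\mu,\ \mu*\mathcal N(0,\sigma_0^2t^2I)\big)-c(t)\Big|\le\eta\quad\text{for all }t\in[0,1].$$

The proof is in Appendix D. The two assumptions are non-degeneracy conditions at a single point. Clipping to the pixel range can be included in $\phi$ when $x_0$ lies in the interior of that range.

## 5 Results and Discussion

**Assumption-free or monotone.** A convex metric cannot be both. Its dependence on moments is usually counted as a defect of FID, yet some dependence of this kind is necessary for monotonicity. The moments must moreover be those of the input, which excludes nonlinear Lipschitz backbones.

**Reading degradation curves.** Our results do not contradict the experiments of Gallegati et al. (2026). They show that a monotone curve is a joint property of a metric and a dataset. Conversely, a violation on one dataset does not single out a defective metric, since every competitor in Table 1 with a nonlinear backbone has one too.

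**Limitations.** The counterexamples are worst-case constructions and say nothing about how often natural datasets misbehave. Theorems 2 and 4 control relative changes. The absolute scores may be very small, as may the noise range in Theorem 4. Theorem 1 does not cover data-dependent bandwidths or paired scores such as LPIPS. It also fails for additive noise without a further condition such as the one in Corollary 1(d): the Gaussian-kernel MMD on raw pixels is monotone there, because its square is a weighted integral of $|\hat\mu(\xi)|^2(1-e^{-\sigma^2|\xi|^2/2})^2$.

## 6 Conclusions

We proved that monotonicity along a diffusion schedule forces a convex metric to compare finitely many input moments. For IPMs we obtained a full classification and sharp violation constants, and for APEX we showed that additive noise permits arbitrary degradation curves. A monotonicity guarantee for these learned-feature metrics must therefore restrict the data. Finding a restriction that natural images satisfy remains open.

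## References

- R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1956.
- Q. Berthet, Y.-H. Wu, C. Crepy, R. Elie, K. Greff and M. E. Sander. MIND: Monge Inception Distance for generative models evaluation. arXiv:2605.06797, 2026.
- M. Bińkowski, D. J. Sutherland, M. Arbel and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.
- E. B. Davies and B. Simon. $L^1$-properties of intrinsic Schrödinger semigroups. *J. Funct. Anal.* 65, 1986.
- I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- T. Gallay and C. E. Wayne. Invariant manifolds and the long-time asymptotics of the Navier–Stokes and vorticity equations on $\mathbb R^2$. *Arch. Ration. Mech. Anal.* 163, 2002.
- C. Gallegati, M. Bianchini, F. Scarselli, V. Murino and B. T. Corradini. APEX: Assumption-free Projection-based Embedding eXamination metric for generative distribution evaluation. arXiv:2605.07786, 2026.
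- M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147, 1990.
- Y. Haouchat, S. Ducotterd, B. El Rawas and M. Unser. MSW: a multi-scale sliced Wasserstein distance between image distributions. arXiv:2611.31647, 2026.
- M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- S. Jayasumana, S. Ramalingam, A. Veit, D. Glasner, A. Chakrabarti and S. Kumar. Rethinking FID: towards a better evaluation metric for image generation. *CVPR*, 2024.
- G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.* 115, 1982.
- M.-K. von Renesse and K.-T. Sturm. Transport inequalities, gradient estimates, entropy and Ricci curvature. *Comm. Pure Appl. Math.* 58, 2005.
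- L. Theis, A. van den Oord and M. Bethge. A note on the evaluation of generative models. *ICLR*, 2016.
- L. Veeramacheneni, M. Wolter, H. Kuehne and J. Gall. Fréchet wavelet distance: a domain-agnostic metric for image generation. *ICLR*, 2025.

## A Proof of Theorem 1

We first comment on the assumptions.

*Remark 1 (Convexity).* Condition (C2) cannot be dropped. The bounded pseudometric $|\mathrm{TV}(\mu,\gamma)-\mathrm{TV}(\nu,\gamma)|$ is nonzero, and it is monotone for the VP schedule by data processing.

*Remark 2 (Growth).* Condition (C3) cannot be dropped. For positive $c_n$ decreasing fast enough, $\sum_n c_n|M_n(\mu)-M_n(\nu)|$ is finite on compactly supported distributions and separates them. It is monotone for the VP schedule.

*Remark 3 (Finite datasets).* For continuous backbones, the metrics of Table 1 are continuous under weak convergence together with convergence of sufficiently many moments. By the law of large numbers, a strict violation persists on a large finite sample.

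**Proof.** We (i) establish continuity, (ii) introduce the directions that $D$ ignores to first order, (iii) construct a supporting functional, (iv) show that all Hermite directions of degree above $m$ are ignored, and (v) integrate along segments.

Norms $\|\cdot\|_q$ refer to $L^q(\gamma)$. We put $r=4p$ and write $L^r_0$ for the mean-zero functions in $L^r(\gamma)$.

**Step (i).** Write $\mu$ and $\nu$ as mixtures of their common part with the normalised measures $(\mu-\nu)_+$ and $(\mu-\nu)_-$, respectively. Conditions (C2) and (C3) give
$$D(\mu,\nu)\le C\|\mu-\nu\|_w. \tag{3}$$
By (C1), changing an argument by $\delta$ in $\|\cdot\|_w$ therefore changes $D^{1/p}$ by at most $(C\delta)^{1/p}$. Dominated convergence gives $\|\tau_s\mu-\gamma\|_w\to0$. Hence $\Delta_\mu(s)\to D(\mu,\gamma)$, and monotone metrics satisfy (1).

**Step (ii).** For $u\in L^r_0$, let $\gamma[u]$ be the distribution proportional to $(1+u)_+\gamma$. Since $(1+\varepsilon u)_-\le|\varepsilon u|^{2p}$, the Cauchy–Schwarz inequality yields
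$$\|\gamma[\varepsilon u]-(1+\varepsilon u)\gamma\|_w=O(\varepsilon^{2p}). \tag{4}$$
By (3), errors of this size change $D^{1/p}$ by $O(\varepsilon^2)$. Call $u$ *flat* if
$$D(\gamma[\varepsilon u],\gamma)^{1/p}=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$

Flat functions form a vector space. Positive multiples are immediate. For sums, $\gamma[\varepsilon(u+v)]$ is within $O(\varepsilon^{2p})$ of $\frac12\gamma[2\varepsilon u]+\frac12\gamma[2\varepsilon v]$, and (C2) applies. For negatives, (C2) gives
$$D\big(\tfrac12\gamma[2\varepsilon u]+\tfrac12\gamma[-2\varepsilon u],\ \tfrac12\gamma+\tfrac12\gamma[-2\varepsilon u]\big)\le\tfrac12D(\gamma[2\varepsilon u],\gamma).$$
The two arguments on the left are within $O(\varepsilon^{2p})$ of $\gamma$ and $\gamma[-\varepsilon u]$, respectively.

**Step (iii).** Suppose $\|\mu\|_w\le2\|\gamma\|_w$. We claim that there is a linear functional $\Lambda_\mu$ on $L^r(\gamma)$, with norm bounded independently of $\mu$, such that
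$$D(\mu,(1+u)\gamma)\ge D(\mu,\gamma)+\Lambda_\mu(u)\quad\text{for all }u\in L^r_0,\ u\ge-1. \tag{5}$$

The function $F(u)=D(\mu,(1+u)\gamma)-D(\mu,\gamma)$ is convex on the bounded mean-zero functions $u\ge-1$. This set contains the unit ball of the mean-zero subspace of $L^\infty$, so Hahn–Banach gives a linear $\Lambda_\mu\le F$.

On that ball $D$ is uniformly bounded, and $\|u\gamma\|_w\le\|w\|_2\|u\|_2$. Step (i) thus gives $|F(u)|\le C\|u\|_2^{1/p}$. Setting $\Lambda_\mu(1)=0$ and rescaling, we obtain, for all bounded $u$,
$$|\Lambda_\mu(u)|\le C\|u\|_\infty^{1-1/p}\|u\|_2^{1/p}.$$

Suppose also that $\|u\|_r\le1$. Split $u$ into $u_0=u\mathbf 1_{|u|\le1}$ and $u_j=u\mathbf 1_{2^{j-1}<|u|\le2^j}$ for $j\ge1$. Markov's inequality gives $\|u_j\|_2\le2^j2^{-2p(j-1)}$, so $|\Lambda_\mu(u_j)|\le4C\,2^{-j}$. Summing shows that $\Lambda_\mu$ extends to $L^r(\gamma)$ with a uniform bound. Truncating and renormalising the density $1+u$ extends the inequality to (5).

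Moreover, $\Lambda_\mu$ *vanishes on flat functions*. Indeed, the density of $\gamma[\varepsilon u]$ is $1+\varepsilon u+o(\varepsilon)$ in $L^r(\gamma)$. For flat $u$, (5) and (C1) give
$$\varepsilon\Lambda_\mu(u)+o(\varepsilon)\le D(\mu,\gamma[\varepsilon u])-D(\mu,\gamma)=o(\varepsilon),$$
and the same holds for $-u$.

**Step (iv).** Let $H_n$ be the Hermite polynomials, defined by $e^{Ry-R^2/2}=\sum_nR^nH_n(y)/n!$. Fix $n>m$ and a unit vector $\theta$, and write $y=\theta\cdot x$. We show that $H_n(y)$ is flat.

Choose an even integer $K>2pn$ and set
$$f_\varepsilon=1-\varepsilon H_n+\varepsilon^{2p}H_K.$$
For small $\varepsilon$ we have $f_\varepsilon\ge\frac12$. Indeed, $H_K$ is bounded below, and $|\varepsilon H_n|>\frac14$ forces $|y|\ge c\,\varepsilon^{-1/n}$, where the last term dominates. So $\nu=f_\varepsilon(y)\gamma$ belongs to $\mathcal P$.

We now add a remote mass. Put
$$g_R(y)=\frac{2\varepsilon\,n!}{R^n}\Big(e^{Ry-R^2/2}-\sum_{j<n}\frac{R^j}{j!}H_j(y)\Big),\qquad\mu=(f_\varepsilon+g_R)(y)\,\gamma.$$
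The polynomial part of $g_R$ has degree below $K$ and coefficients $O(1/R)$, and $g_R$ has mean zero. Hence $\mu\in\mathcal P$ for large $R$. The exponential part contributes a Gaussian of mass $O(R^{-n})$ centred at $R\theta$. Since $n>m$,
$$\|\mu-\nu\|_w=O(R^{m-n})+O(1/R)\to0\quad\text{as }R\to\infty. \tag{6}$$
Step (iii) therefore applies to $\mu$ for small $\varepsilon$ and large $R$. The density $f=f_\varepsilon+g_R$ equals $1+\varepsilon H_n$ plus Hermite terms of higher degree, so the sign of the leading term has been reversed.

Keep $\varepsilon$ and $R$ fixed. Put $v=a_s^2+b_s^2$ and $\rho=a_s/\sqrt v$, and let $k_s$ be the density of $\tau_s\gamma=\mathcal N(0,vI)$ with respect to $\gamma$. By Mehler's formula, $\tau_s\mu$ has density $k_s(x)f^{(\rho)}(y/\sqrt v)$, where $f^{(\rho)}$ is obtained from $f$ by multiplying each $H_j$ by $\rho^j$. As $s\to\infty$,
$$\rho^{-n}k_s\big(f^{(\rho)}(y/\sqrt v)-1\big)\to\varepsilon H_n(y)\quad\text{in }L^r(\gamma). \tag{7}$$
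This follows by dominated convergence: Taylor's theorem in $\rho$ bounds the left side by $Ce^{C|x|+|x|^2/(4r)}$ for large $s$.

Applied to $\gamma$, hypothesis (1) gives $D(\gamma,\tau_s\gamma)=0$ for large $s$. By (C2), $k_s-1$ is then flat, so $\Lambda_\mu(k_s-1)=0$. Applied to $\mu$, hypothesis (1) and inequality (5) give
$$\Lambda_\mu\big(k_sf^{(\rho)}(y/\sqrt v)-1\big)\le0.$$
Subtracting and using (7), we find $\Lambda_\mu(H_n)\le0$.

Now apply (5) with $1+u=f_\varepsilon$:
$$D(\mu,\nu)\ge D(\mu,\gamma)-\varepsilon\Lambda_\mu(H_n)+\varepsilon^{2p}\Lambda_\mu(H_K)\ge D(\mu,\gamma)-C\varepsilon^{2p}.$$
Here $C$ does not depend on $\varepsilon$ or $R$. Letting $R\to\infty$ and using (6) gives $D(\nu,\gamma)\le C\varepsilon^{2p}$. Since $\nu$ is within $O(\varepsilon^{2p})$ of $\gamma[-\varepsilon H_n]$, the function $-H_n(y)$ is flat.

The functions $H_n(\theta\cdot x)$ with $n>m$ span the space $\mathcal Q$ of polynomials orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $m$. By Step (ii), every element of $\mathcal Q$ is flat.

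**Step (v).** Suppose first that $f\gamma,g\gamma\in\mathcal P$, that $f,g\ge c$ for some $c\in(0,1)$, and that $q=g-f\in\mathcal Q$. For an integer $k$, put
$$f_j=f+jq/k,\qquad\nu_j=(f_j-c)\gamma+c\,\gamma[q/(ck)].$$
By (C2) and (4), uniformly in $0\le j<k$,
$$D(\nu_j,f_j\gamma)\le c\,D(\gamma[q/(ck)],\gamma)=o(k^{-p}),\qquad\|\nu_j-f_{j+1}\gamma\|_w=O(k^{-2p}).$$
The triangle inequality gives $D(f\gamma,g\gamma)^{1/p}\le k\cdot o(1/k)$. Hence $D(f\gamma,g\gamma)=0$.

Finally, let $f\gamma,g\gamma\in\mathcal P$ be any two distributions with the same moments of degree at most $m$. Polynomials are dense in $L^1(w\gamma)$. The Hermite projection onto degrees at most $m$ is continuous on this space and annihilates $g-f$. So for every $\eta>0$ there is $q\in\mathcal Q$ such that $e=q-(g-f)$ satisfies $\|e\gamma\|_w\le\eta$. Set
$$f'=\frac{f+|e|+\eta}{z},\qquad g'=\frac{g+e+|e|+\eta}{z},\qquad z=1+\|e\|_1+\eta.$$
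These are densities bounded below, and $g'-f'=q/z\in\mathcal Q$. Thus $D(f'\gamma,g'\gamma)=0$. Letting $\eta\to0$ and using (3) gives $D(f\gamma,g\gamma)=0$. ∎

## B Proofs of Theorems 2 and 3

Write $\|\zeta\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\,d\zeta|$, so that $\|\zeta\|_{\mathcal H}\le C\|\zeta\|_w$. Let $a=a_s$ and $b=b_s$, and let $T$ be the linear extension of $\tau_s$ to signed measures. It is bounded for $\|\cdot\|_w$.

**Lemma 1.** *Let $|h|\le Cw$. If $\int h\,d\mu$ depends only on the moments of $\mu\in\mathcal P$ of degree at most $m$, then $h$ is almost everywhere a polynomial of degree at most $m$.*

*Proof.* Compare $\gamma$ with $(1+\varepsilon u)\gamma$. This shows that $\int hu\,d\gamma=0$ for every bounded $u$ annihilated by the finitely many moment functionals. So $u\mapsto\int hu\,d\gamma$ is a linear combination of those functionals. ∎

**Proof of Theorem 2.** We construct eigenvectors of $T$ with negative eigenvalues, show that $D$ detects them, and then check optimality.

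**Step (i).** Let $G_x=\mathcal N(x,vI)$ with $v=b^2/(1-a^2)$, so that $TG_x=G_{ax}$. Let $P(z)=\prod_{i=0}^m(z-a^i)=\sum_ic_iz^i$. For fixed $x$ and $j\in\mathbb Z$, define
$$S_j=\sum_ic_i\,G_{a^{i+j}x}.$$
Then $TS_j=S_{j+1}$, and $S_j$ has total mass $P(1)=0$.

The map $t\mapsto G_{tx}$ is smooth for $\|\cdot\|_w$. Since $P(a^n)=0$ for $0\le n\le m$, its Taylor terms up to degree $m$ cancel in $S_j$. Hence $\|S_j\|_w=O(a^{(m+1)j})$ as $j\to+\infty$, while $\|S_j\|_w=O(a^{mj})$ as $j\to-\infty$. Therefore
$$\zeta_\lambda=\sum_{j\in\mathbb Z}\lambda^{-j}S_j$$
converges on the annulus $a^{m+1}<|\lambda|<a^m$, and $T\zeta_\lambda=\lambda\zeta_\lambda$.

**Step (ii).** As $D$ is not a moment metric, some $h\in\mathcal H$ is not almost everywhere a polynomial of degree at most $m$. Gaussian convolution is injective and maps such polynomials onto themselves. So the entire function $\tilde h(x)=\int h\,dG_x$ has a nonzero homogeneous Taylor part of some degree $n>m$. In
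$$\int h\,dS_0=\sum_ic_i\tilde h(a^ix),$$
that part is multiplied by $P(a^n)\ne0$. We can thus choose $x$ with $\int h\,dS_0\ne0$.

The Laurent series $\lambda\mapsto\int h\,d\zeta_\lambda$ is then nonzero, and its zeros are isolated. Hence $\|\zeta_\lambda\|_{\mathcal H}>0$ for real $\lambda$ arbitrarily close to $-a^m$. For these $\lambda$,
$$\|(I-T)\zeta_\lambda\|_{\mathcal H}=(1+|\lambda|)\|\zeta_\lambda\|_{\mathcal H},$$
$$\|(I-T^2)\zeta_\lambda\|_{\mathcal H}=(1-|\lambda|)\|(I-T)\zeta_\lambda\|_{\mathcal H}.$$

If $D(\gamma,T\gamma)>0$, then $\mu=\gamma$ proves (a). Otherwise, approximate $\zeta_\lambda$ in $\|\cdot\|_w$ by $u\gamma$, with $u$ bounded and of mean zero, and take $\mu=(1+\varepsilon u)\gamma$ with $\varepsilon$ small. Then
$$D(\mu,\gamma)=\varepsilon\|u\gamma\|_{\mathcal H},\qquad\Delta_\mu(s)=\varepsilon\|(I-T)(u\gamma)\|_{\mathcal H},$$
which proves (a). For the VP schedule, $T\gamma=\gamma$ and $\tau_{2s}=T^2$, so the same construction proves (b).

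**Step (iii).** Let $\mathcal H$ consist of the $C^m$ functions whose partial derivatives of order $m$ are bounded by $1$ and that are orthogonal in $L^2(\gamma)$ to polynomials of degree below $m$. Each such $h$ is its Taylor remainder minus the low-degree Hermite projection of that remainder, so $|h|\le Cw$. The class contains $\sin x_1$ minus a polynomial. By Lemma 1, it does not define a moment metric.

For the VP schedule, $x\mapsto\mathbb Eh(ax+bZ)$ lies in $a^m\mathcal H$ whenever $h\in\mathcal H$. Thus $\|T\zeta\|_{\mathcal H}\le a^m\|\zeta\|_{\mathcal H}$. Using $I-T^2=(I+T)(I-T)$, we get for every $\mu$
$$\Delta_\mu(s)\le(1+a^m)D(\mu,\gamma),\qquad\Delta_\mu(2s)\ge(1-a^m)\Delta_\mu(s).\qquad∎$$

**Proof of Theorem 3.** For the VP schedule, $M_n(\tau_s\mu)=a^nM_n(\mu)$ and $M(\gamma)=0$.

Suppose $D$ is monotone. By Theorem 1 and Lemma 1, every test function is a polynomial of degree at most $m$, so $D$ is a seminorm of $M(\mu)-M(\nu)$. Every vector $y$ is a positive multiple of $M((1+u)\gamma)$ for some bounded $u$. The inequality $\Delta_\mu(s)\le D(\mu,\gamma)$ therefore says that the map $y\mapsto((1-a^n)y_n)_n$ is a contraction for every $a\in(0,1)$.

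Iterate this map $k=\lceil a^{-j-1/2}\rceil$ times and let $a\to0$. The multiplier $(1-a^n)^k$ tends to $0$ for $n\le j$ and to $1$ for $n>j$. This proves (2).

Conversely, assume (2) and let $s<t$. The ratios $(1-e^{-ns})/(1-e^{-nt})$ lie in $(0,1)$. They increase with $n$, because their logarithmic derivative is
$$\frac{s}{e^{ns}-1}-\frac{t}{e^{nt}-1}>0.$$
Blockwise multiplication by these ratios is thus a convex combination of the projections in (2), for $0\le j\le m$. It is a contraction, so $\Delta_\mu(s)\le\Delta_\mu(t)$.

For a Hilbert seminorm, a projection is a contraction exactly when its kernel and range are orthogonal. This gives the statement about MMD. ∎

## C Proof of Corollary 1

Squared APEX is a convex metric with $p=2$, since $W_2^2$ is jointly convex and is at most twice the sum of the second moments. The MMDs are IPMs. By Gelbrich (1990), the $W_2$ distance between two Gaussians is the minimum of $W_2$ over all pairs with the same means and covariances. Constraints on uncentred first and second moments are linear, so FID is also jointly convex, with $p=2$. Polynomial growth of $\phi$ gives (C3) in each case.

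By Theorem 1, monotonicity makes each of these a moment metric. Lemma 1 then applies to every $h$ whose expectations agree at distance zero.

For (a), take $h=\arctan\psi_l$. For (b), take $h=\arctan\phi_i$, since the Gaussian kernel separates distributions. In both cases $h$ is a bounded polynomial almost everywhere, hence constant.

For (c), take $h=\phi_i$, and note that a Lipschitz polynomial is affine. Conversely, let $\phi(x)=Bx+b_0$ and use the VP schedule. The mean term of FID is $(1-a_s)^2|B\,\mathbb EX|^2$, which is nondecreasing. If $\Sigma$ is the clean feature covariance, the noisy one is $a_s^2\Sigma+(1-a_s^2)BB^\top$. It moves along a segment starting at $\Sigma$. The covariance term of FID is convex on this segment, nonnegative, and zero at its start, so it is nondecreasing too.

For (d), let $X$ have a density, and apply monotonicity to the dataset $RX$ at noise levels $R\sigma$. As $R\to\infty$, the clean and noisy features converge almost surely to $\phi_\infty(X)$ and $\phi_\infty(X+\sigma Z)$. The features are bounded, so the scores converge. Since $\phi_\infty$ is invariant under positive scaling, $\phi_\infty(X+\sigma Z)=\phi_\infty(a_sX+b_sZ)$ for the VP severity with $b_s/a_s=\sigma$. The metric built on $\phi_\infty$ is therefore monotone for the VP schedule, and (a)–(c) apply. ∎

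## D Proof of Theorem 4

We place periodic patterns at several images that $\psi_1$ does not distinguish. Noise erases these patterns at different rates, and their superposition produces the required curve.

**Step (i): choice of images.** The gradient of $|\nabla\psi_1|^2$ is $2\nabla^2\psi_1\nabla\psi_1$. By the first assumption, it is not normal to the level set of $\psi_1$ at $x_0$. So $|\nabla\psi_1|$ takes an interval of values $g$ on this level set, in any neighbourhood of $x_0$.

For $g$ in an interval, the functions $1-e^{-g^2t^2/2}$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$. Indeed, by analyticity in $g^2$, a measure annihilating them annihilates every $t^{2j}$ with $j\ge1$, and is therefore concentrated at $0$.

We can thus choose points $x_1,\dots,x_k$ on the level set, in the interior of $U$, and coefficients $\beta_i$ such that
$$Q(t)=\sum_{i=1}^k\beta_i\big(1-e^{-g_i^2t^2/2}\big)\quad\text{satisfies}\quad\|Q-c\|_\infty\le\eta/2.$$
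Here $v_{il}=\nabla\psi_l(x_i)$ and $g_i=|v_{i1}|>0$. We take the points close enough to $x_0$ that, for $l\ge2$, the component $v_{il}^\perp$ of $v_{il}$ orthogonal to $v_{i1}$ is nonzero.

**Step (ii): the one-dimensional pattern.** For an integer $J\ge1$ and $|\alpha|\le\frac12$, let $\pi_\alpha$ have density $(1+\alpha\cos z)/(2\pi J)$ on $[-\pi J,\pi J]$. Put $F_\alpha(z)=z+\alpha\sin z$. Then $\pi_\alpha$ is the law of $F_\alpha^{-1}(u)$ for $u$ uniform on that interval. Since $\partial_\alpha F_\alpha^{-1}(u)=-\sin u+O(|\alpha|)$, we have, uniformly in $J$,
$$W_2(\pi_\alpha,\pi_{\alpha'})=|\alpha-\alpha'|\big(2^{-1/2}+O(|\alpha|+|\alpha'|)\big). \tag{8}$$

For small $\varepsilon>0$, let $\alpha_i=\varepsilon k\beta_i$ and $\xi_i\sim\pi_{\alpha_i}$. Let $\omega_t$ be the law of $\xi_i+g_itZ'$, where $i$ is uniform and $Z'$ is an independent standard normal. Put
$$\alpha(t)=\frac1k\sum_i\alpha_ie^{-g_i^2t^2/2}.$$
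Then $\omega_0=\pi_{\alpha(0)}$ and $\alpha(0)-\alpha(t)=\varepsilon Q(t)$.

We claim that $W_2(\omega_t,\pi_{\alpha(t)})\to0$ as $J\to\infty$, uniformly for $t\in[0,1]$. The distribution function of $\pi_\alpha$ is $\frac12+F_\alpha(\bar z)/(2\pi J)$, where $\bar z$ is $z$ clipped to $[-\pi J,\pi J]$. Also $\mathbb EF_{\alpha_i}(z-g_itZ')=F_{\alpha(t)}(z)$, with the expectation over $i$ and $Z'$. The two distribution functions therefore differ only through clipping, and by at most
$$\frac1{\pi J}\,\mathbb E\Big(\max_ig_i\,|Z'|-\big||z|-\pi J\big|\Big)_+.$$
Integrating in $z$ gives $W_1(\omega_t,\pi_{\alpha(t)})=O(1/J)$. Comparing both laws with $\omega_0$ shows that their $W_3$ distance is bounded. The inequality $W_2^2\le W_1^{1/2}W_3^{3/2}$, which is Cauchy–Schwarz for quantile functions, proves the claim.

By (8), choosing first $\varepsilon$ small and then $J$ large gives
$$\Big|\frac{\sqrt2}{\varepsilon}W_2(\omega_0,\omega_t)-|Q(t)|\Big|\le\frac\eta4\quad\text{for all }t\in[0,1]. \tag{9}$$

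**Step (iii): the other projections.** Let
$$Y_i=\xi_i\,v_{i1}/g_i^2+R\,Z_i^\perp,$$
where $Z_i^\perp$ is an independent standard Gaussian on the hyperplane orthogonal to $v_{i1}$. For uniform $i$, the variable $v_{i1}\cdot(Y_i+tZ)$ has law $\omega_t$.

For $l\ge2$, the variable $v_{il}\cdot Y_i$ contains an independent Gaussian term with standard deviation $R|v_{il}^\perp|$. Coupling the Gaussian terms gives
$$W_2\big(v_{il}\cdot Y_i,\ v_{il}\cdot(Y_i+tZ)\big)\le\sqrt{R^2|v_{il}^\perp|^2+|v_{il}|^2}-R|v_{il}^\perp|. \tag{10}$$
The right side tends to $0$ as $R\to\infty$.

After fixing a large $R$, replace the law of each $Y_i$ by a $W_2$-close empirical distribution, using the same number of points for all $i$. The distances in (9) and (10) change arbitrarily little, uniformly in $t$.

**Step (iv): the dataset.** Let $\mu$ be the law of $x_i+\sigma_0Y_i$ with $i$ uniform. For small $\sigma_0$ it is an empirical distribution supported in $U$. Since $\psi_l$ is Lipschitz and differentiable at $x_i$, dominated convergence gives
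$$\frac{\psi_l(x_i+\sigma_0(Y_i+tZ))-\psi_l(x_i)}{\sigma_0}\to v_{il}\cdot(Y_i+tZ)$$
in $L^2$ as $\sigma_0\to0$, uniformly in $t$.

The values $\psi_1(x_i)$ coincide. So the first projected distance, divided by $\sigma_0$, is uniformly as close as we wish to $W_2(\omega_0,\omega_t)$. By convexity of $W_2^2$ and (10), the other projected distances, divided by $\sigma_0$, are uniformly as small as we wish.

Take $A=\sqrt{2L}/(\varepsilon\sigma_0)$, and make the errors of Steps (iii) and (iv) contribute at most $\eta/4$ to $A\cdot\widehat{SW}_2$. Since $c\ge0$, we have $\big||Q|-c\big|\le\eta/2$. Combining these bounds with (9) proves the theorem. ∎
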